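# Round Complexity of Quadratic Federated Learning with Few Distinct Numbers of Local Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**—In Federated Averaging (FedAvg), clients take $K$ gradient steps from a broadcast model and the server receives the average of the results. Varying $K$ during training helps in practice, with some schedules using two values of $K$ and others dozens. We ask what each extra value is worth. We study $\mu$-strongly convex, $L$-smooth quadratic clients whose Hessians lie within $\delta>0$ of their mean and whose minimisers are arbitrary. Gradients are exact, all clients participate, the learning rate $\eta\le 1/L$ is fixed, and the dimension is unrestricted. The clients are unmodified, but the server may compute its broadcasts in any way. With $\kappa=L/\mu$, we show that $m$ distinct values of $K$ suffice to reach relative error $\epsilon$ in $O\big(m(\kappa^{1/(2m)}+\sqrt{\delta/\mu})\log(2/\epsilon)\big)$ rounds. For each fixed $m$, once $\kappa^{1/m}$ exceeds a logarithmic threshold, this is optimal up to logarithmic factors over all choices of values and all randomised servers. The order of the values also matters. Our method repeats a geometric decay, whereas a schedule that never increases $K$ needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds in the worst case. Under the same conditions, with $\eta=1/L$, we determine the optimal wall-clock time up to logarithmic factors.

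**Index Terms**—Federated Learning, Local Steps, Round Complexity, Preconditioning, Lower Bounds.

## 1 Introduction

Federated Learning (FL) trains one model on data that stays with many clients. Its standard algorithm, FedAvg [2], lets each client take $K$ gradient steps between communications. Three effects govern the choice of $K$:

- *Conditioning:* directions of low curvature need many steps, which favours a large $K$.
- *Client-drift:* local steps pull each client towards its own minimiser, which favours $K=1$.
- *Runtime:* every round costs communication time, and every step costs computation time.

Mills, Hu and Min [1] balance these effects by holding the learning rate fixed and decaying $K$. Their schedules differ widely in resolution. One uses only the values $K_0$ and $K_0/10$, while another, $K_r=\lceil K_0r^{-1/3}\rceil$, passes through dozens. This raises a question that does not arise when $K$ is fixed: **how does the best possible convergence speed depend on the number of distinct values of $K$?**

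To isolate the value of varying $K$, we leave the clients as they are in FedAvg and allow any server. We work with strongly convex quadratics in unrestricted dimension, with exact gradients, full participation and a fixed learning rate $\eta\le1/L$. Client Hessians lie within $\delta>0$ of their mean, and client minimisers are unrestricted. In this setting our contributions are as follows:

- We give a method that uses $m$ values of $K$ and reaches relative error $\epsilon$ in $O\big(m(\kappa^{1/(2m)}+\sqrt{\delta/\mu})\log(2/\epsilon)\big)$ rounds. For $\delta\le\sqrt{L\mu}$, a second value improves the dependence on the condition number from $\kappa^{1/2}$ to $\kappa^{1/4}$.
- We prove that, for fixed $m$ and $\kappa^{1/m}$ above a logarithmic threshold, no choice of $m$ values and no randomised server does better by more than logarithmic factors. This is our main technical result.
- We show that a schedule which only decays has the worst-case round complexity of $K=1$ at best, however many values it uses.
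- For $\eta=1/L$ and under the same threshold, we determine the optimal wall-clock time in the runtime model of [1], up to logarithmic factors for fixed $m$.

Section 2 discusses earlier work. Section 3 defines the model and states the results, Section 4 compares families of schedules, and Section 5 concludes. All proofs are in Appendix A.

## 2 Related Work

We review analyses of FedAvg, algorithms that correct drift, and the tools we take from numerical linear algebra.

### 2.1 Analysis of FedAvg

Charles and Konečný [4] showed that on quadratics a fixed $K$ trades accuracy for conditioning, and Wang [5] recently studied the frontier of this trade-off. Patel *et al.* [6], [7] gave upper and lower bounds for Local SGD with fixed $K$ under Hessian similarity. Their rates depend on the dissimilarity of client gradients. Wang and Joshi [3] and Mills *et al.* [1] obtained decaying schedules by minimising upper bounds on the error at a given runtime. Closest to our use of several values, Mangold *et al.* [8] reduced the bias of FedAvg by extrapolating between two runs with different learning rates or numbers of local steps.

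These works analyse particular server rules. For unmodified clients with unrestricted minimisers, the best published guarantee we know is $O(\sqrt\kappa\log(1/\epsilon))$ rounds, from accelerated gradient descent with $K=1$. This is the case $m=1$ of our result.

### 2.2 Drift-Correcting Algorithms

DANE [9], DiSCO [10] and SCAFFOLD [11], [12] exploit Hessian similarity by changing the problem that is solved locally. Arjevani and Shamir [13] proved that $\Omega(\sqrt{\delta/\mu}\log(1/\epsilon))$ rounds are needed by a broad class of methods with unlimited local computation, and Kovalev *et al.* [14] attained this rate. Reddi *et al.* [15] instead changed only the server's optimiser.

Our model also changes only the server. We determine how many values of $K$ it then needs to reach the rate of [13], [14]. The term $\kappa^{1/(2m)}$ has no counterpart in those works.

### 2.3 Numerical Linear Algebra

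Our method is an additive multilevel preconditioner in the spirit of Bramble, Pasciak and Xu [16]. It uses the known approximation of $1/a$ by exponentials at geometrically spaced rates [17], and it compares the mean of the inverse Hessians with the inverse of the mean, as in [9]. Our lower bounds use a tridiagonal hard instance [18] and the random-walk approximation of powers by polynomials [17]. Lemma 1 follows the idea of the block Krylov reduction of Chewi *et al.* [19].

A tridiagonal instance alone is not enough here, because a round of $K$ steps can advance $K$ coordinates. The new ingredient is Lemma 4. It uses a very small difference between two clients' Hessians to cancel all long-range effects of such a round exactly.

## 3 FedAvg with a Menu of Local Steps

We first define the problem and its runtime, and then give the upper bound, the lower bounds and the optimal runtime.

### 3.1 Problem Setup

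A *federation* consists of $C$ clients with positive weights $p_c$ summing to one, and objectives

$$
f_c(x)=\tfrac12(x-z_c)^\top A_c(x-z_c),\qquad F(x)=\sum_{c=1}^C p_cf_c(x),\qquad x\in\mathbb R^d .
$$

Write $A=\sum_cp_cA_c$, and let $x^*$ be the minimiser of $F$, with value $F^*$.

**Assumption 1:** Each $A_c$ is symmetric with $\mu I\preceq A_c\preceq LI$, where $\mu>0$ and $\kappa=L/\mu\ge32$.

**Assumption 2:** Each client satisfies $\|A_c-A\|\le\delta$, where $0<\delta\le L$.

**Assumption 3:** All clients take part in every round, and use exact gradients with a fixed learning rate $0<\eta\le1/L$.

In round $r$ the server broadcasts a vector $x_r$ and an integer $K_r\ge1$. Each client takes $K_r$ gradient steps from $x_r$. The server receives only the weighted average $\Phi_{K_r}(x_r)$ of the resulting models, where

$$
\Phi_K(x)=P_Kx+t_K,\qquad P_K=\sum_cp_c(I-\eta A_c)^K,\qquad t_K=\sum_cp_c\big(I-(I-\eta A_c)^K\big)z_c. \tag{1}
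$$

The server may also be told the losses $f_c(x_r)$, which the loss-based schedule of [1] requires.

A *server* is any rule, possibly randomised, that chooses $(x_r,K_r)$ from past replies and finally outputs a model $\hat x$. It knows $\mu,L,\delta$ and $\eta$. Its values $K_r$ come from a finite *menu* $\mathcal K$, and its number of rounds is bounded. Neither the menu nor this bound may depend on the federation or its dimension.

The *relative error* of $x$ is $(F(x)-F^*)/(F(0)-F^*)$. For $0<\epsilon<1$, a server is *$\epsilon$-accurate* if

$$
\mathbb E[F(\hat x)-F^*]\le\epsilon\,(F(0)-F^*)
$$

for every federation satisfying Assumptions 1–3, in every dimension.

### 3.2 Runtime Model

As in [1], a schedule with $R$ rounds and $T=\sum_rK_r$ local steps takes time

$$
W=\alpha R+\beta T. \tag{2}
$$

Here $\alpha>0$ is the time to download and upload a model, and $\beta>0$ is the time for one local step.

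### 3.3 Convergence Analysis

A round with $K=1$ returns an exact gradient of $F$. A longer round is biased, but subtracting $t_K=\Phi_K(0)$ from its reply leaves the product of $P_K$ with the broadcast vector. Algorithm 1 uses such products to precondition the gradient. Each evaluation of $\Phi$ is one round, so its schedule is a geometric decay $k_1,k_2,\dots,k_{J-1},1$ that is repeated.

**Algorithm 1: Repeated Geometric Decay**

1. **Input:** decay factor $q$ and number of sweeps $S$.
2. Let $J$ be the least integer with $q^J\ge\kappa$, and let $\gamma=(\sqrt{48q}-1)/(\sqrt{48q}+1)$.
3. For $1\le j<J$, set $\omega_j=1/(\eta\mu q^j)$ and $k_j=\lceil\omega_j\rceil$, and record $t_{k_j}=\Phi_{k_j}(0)$.
4. Set $x=y=0$ and repeat $S$ times:
   - $g\gets\Phi_1(y)-y$
   - $h\gets g/(\eta L)+\sum_{j<J}\omega_j\big(\Phi_{k_j}(g)-t_{k_j}\big)$
   - $x^+\gets y+h/6$, then $y\gets x^++\gamma(x^+-x)$ and $x\gets x^+$
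5. **Output:** $x$.

**Theorem 1:** *Let Assumptions 1–3 hold, let $m\ge1$ be an integer, and let*

$$
q_0:=\max\{2,\ \kappa^{1/m},\ \delta/\mu\}\le q\le\kappa .
$$

*With $S=\lceil7\sqrt q\,\ln(2/\epsilon)\rceil$, Algorithm 1 is $\epsilon$-accurate and uses at most $m$ values of $K$. Its cost satisfies*

$$
R\le m(S+1),\qquad T\le\frac{5(S+1)}{\eta\mu q}.
$$

*In particular, $q=q_0$ gives $R=O\big(m(\kappa^{1/(2m)}+\sqrt{\delta/\mu})\ln(2/\epsilon)\big)$.*

**Proof:** See Appendix A.2.

**Remark 1.1: the value of a second $K$.** If $\delta\ge\sqrt{L\mu}$, alternating between two values gives $O(\sqrt{\delta/\mu}\ln(2/\epsilon))$ rounds. This matches the rate in [13] with no extra logarithm, although the clients keep no state and apply no correction.

**Remark 1.2: dependence on client-drift.** The bound does not involve the minimisers $z_c$. They enter the longer rounds only through $t_K$, which cancels.

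### 3.4 Lower Bounds on the Number of Rounds

For a menu of size $m$, define

$$
\chi=\frac{m}{\eta\min\{\mu,\delta\}},\qquad \ell=6m\ln\chi. \tag{3}
$$

**Theorem 2:** *Let Assumptions 1–3 hold, and consider an $\epsilon$-accurate server with a menu $\mathcal K$ of size $m$. Then $1\in\mathcal K$, and each of the following holds for at least one schedule that the server can produce:*

*(a) If $\kappa^{1/m}\ge32\ell$, then* $\displaystyle R\ge\frac{\kappa^{1/(2m)}}{46\,\ell^{3/2}}\ln\frac1\epsilon$.

*(b) If $\delta\ge8\mu$, then* $\displaystyle R\ge\frac1{12}\sqrt{\frac\delta\mu}\,\ln\frac1\epsilon$.

*(c)* $\displaystyle \sqrt{RT}\ge\frac1{46}\sqrt{\frac\kappa\ell}\,\ln\frac1\epsilon$.

*These conclusions hold even if accuracy is required only for two equally weighted clients.*

**Proof:** See Appendix A.3.

Part (b) is the bound of [13], restated for our model. Parts (a) and (c) are new.

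**Remark 2.1: how many values are needed.** Let $\eta=1/L$ and $\epsilon\le1/2$, and let $\kappa\to\infty$. If $\delta=\mu\kappa^{c}$ for a fixed $c\in(0,1]$, a fixed number $m$ of values attains $O(\sqrt{\delta/\mu}\ln(1/\epsilon))$ rounds if and only if $m\ge1/c$. If $\delta=\mu$, then $\lceil\log_2\kappa\rceil$ values give $O(\ln\kappa\,\ln(1/\epsilon))$ rounds, while $o(\ln\kappa/\ln\ln\kappa)$ values cannot give a polylogarithmic dependence on $\kappa$.

**Remark 2.2: nearly equal Hessians.** When the Hessians are identical, $x^*=\sum_cp_cz_c$, and one long round reaches any accuracy. Part (a) nevertheless weakens only logarithmically as $\delta$ falls below $\mu$. It also places no limit on the size of the values in the menu.

The next result shows that Algorithm 1 has to restart its decay.

**Theorem 3:** *Let Assumptions 1–3 hold. An $\epsilon$-accurate server whose schedules are all non-increasing, with any finite menu, has a schedule containing at least $\frac1{23}\sqrt\kappa\,\ln(1/\epsilon)$ rounds with $K=1$.*

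**Proof:** See Appendix A.4.

The hard federations have client minimisers far from $x^*$. When the minimisers are bounded, the same lower bounds apply at high accuracy. At high accuracy the menu also need not be fixed in advance.

**Corollary 3.1:** *Let Assumptions 1–3 hold.*

*(i) Suppose that $1\in\mathcal K$ and $|\mathcal K|=m$, and that the server guarantees only $\mathbb E[F(\hat x)-F^*]\le\epsilon LB^2$ on federations with all $\|z_c\|\le B$, where $B>0$ and $\epsilon<e^{-\ell}$. Then Theorems 2 and 3 hold with $\ln(1/\epsilon)-\ell$ in place of $\ln(1/\epsilon)$.*

*(ii) Suppose that an $\epsilon$-accurate server chooses, during each run, at most $m$ distinct values from $\{1,\dots,K_0\}$, where $K_0\ge m$. Then Theorem 2(a) holds with $\ln(1/\epsilon)-m\ln K_0$ in place of $\ln(1/\epsilon)$.*

**Proof:** See Appendix A.5.

### 3.5 Optimal Runtime

**Theorem 4:** *Let Assumptions 1–3 hold with $\eta=1/L$, and suppose that $\epsilon\le1/2$ and $\kappa^{1/m}\ge32\ell$. Let $W^*$ be the least worst-case runtime (2) of an $\epsilon$-accurate server with a menu of size $m$, and put*

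$$
W_0=\Big[\alpha\big(\kappa^{1/(2m)}+\sqrt{\delta/\mu}\big)+\sqrt{\beta(\alpha+\beta)\kappa}\,\Big]\ln\frac1\epsilon .
$$

*Then $c_1\ell^{-3/2}W_0\le W^*\le c_2mW_0$ for absolute constants $c_1,c_2>0$.*

**Proof:** See Appendix A.6.

**Remark 4.1: the largest value of $K$.** The schedule that attains the upper bound starts each decay at $\lceil\min\{\alpha/\beta,\ L/\delta,\ \kappa^{1-1/m}\}\rceil$. The three limits come from the hardware, the data and the menu respectively.

## 4 Comparison of Schedules

This comparison is analytical, and we report no experiments. Table 1 specialises Theorems 1–3 to $\delta=\mu$, $\eta=1/L$, $\epsilon\le1/2$ and large $\kappa$. Each row allows the best server for that family of schedules.

**Table 1.** Worst-case number of rounds divided by $\ln(1/\epsilon)$, under Assumptions 1–3.

| Family of schedules | Upper bound | Lower bound |
|---|---|---|
| Never uses $K=1$ | none | no $\epsilon$-accurate server |
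| Only $K=1$ | $O(\kappa^{1/2})$ | $\Omega(\kappa^{1/2})$ |
| Non-increasing | $O(\kappa^{1/2})$ | $\Omega(\kappa^{1/2})$ |
| Two values, any order | $O(\kappa^{1/4})$ | $\Omega(\kappa^{1/4}/\ln^{3/2}\kappa)$ |
| $m$ values, $m$ fixed | $O(\kappa^{1/(2m)})$ | $\Omega(\kappa^{1/(2m)}/\ln^{3/2}\kappa)$ |
| $\lceil\log_2\kappa\rceil$ values | $O(\ln\kappa)$ | not determined |

The round-based and step schedules of [1] are non-increasing, so they fall under the first or third row. This does not conflict with the gains measured there. Those gains concern moderate accuracy on particular datasets, where long rounds move the model towards the optimum. Table 1 concerns the worst case, in which drift hides the optimum from every long round.

## 5 Conclusion

We asked what each distinct value of $K$ is worth to a server that sees only the average of unmodified FedAvg clients. For strongly convex quadratics with similar Hessians, exact gradients, full participation and a fixed learning rate, a fixed number $m$ of values gives round complexity $(\kappa^{1/(2m)}+\sqrt{\delta/\mu})\log(1/\epsilon)$, up to logarithmic factors and above a logarithmic threshold on $\kappa^{1/m}$. Repeating a geometric decay attains this rate, while a single decay cannot improve on $\sqrt\kappa\log(1/\epsilon)$. We have not analysed non-quadratic losses, gradient noise, client sampling or varying learning rates, and the exact logarithmic factors remain open.

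## Appendix A: Proof of Theorems

Replacing each $A_c$ by $\eta A_c$, we assume throughout that $\eta=1$, so that $L\le1$. This leaves $\kappa$, $\delta/\mu$, $\chi$, $\ell$ and all relative errors unchanged. In these units $\mu\le1/32$, $\chi\ge32$ and $Ax^*=t_1$.

### A.1 Key Lemmas

Given a federation and a schedule $K_1,\dots,K_R$, define

$$
E_0=\{0\},\qquad E_r=E_{r-1}+P_{K_r}E_{r-1}+\operatorname{span}\{t_{K_r}\}.
$$

We call $E_R$ the *reachable subspace*. The first lemma shows that in high dimension no server gains by leaving it.

**Lemma 1:** *Fix an $\epsilon$-accurate server and a federation that satisfies Assumptions 1–3 and has $x^*\ne0$. Suppose that, for every schedule the server can produce, every point of $E_R$ has relative error at least $\epsilon_0$. Then $\epsilon\ge\epsilon_0$. The server need only be accurate on federations with the same weights, the same norms $\|z_c\|$ and the same value of $F(0)-F^*$.*

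**Proof:** Let $d$ be the dimension of the federation, and let $\bar R$ bound the number of rounds. Take $N>d(\bar R+1)+1$ and a unit vector $v\in\mathbb R^N$. On the space of $d\times N$ matrices define

$$
\tilde f_c(X)=\tfrac12\big\|A_c^{1/2}(X-z_cv^\top)\big\|_F^2 .
$$

This federation satisfies the same assumptions and preserves the quantities listed in the lemma. Its minimiser is $x^*v^\top$, and its round maps are $X\mapsto P_KX+t_Kv^\top$. We present it to the server through a uniformly random linear isometry $U$ onto $\mathbb R^{dN}$.

Fix the server's random bits. Let $\Gamma_1,\dots,\Gamma_{\bar R+1}$ be independent standard Gaussian $d\times N$ matrices, and let $V_r\subseteq\mathbb R^N$ be the span of the rows of $\Gamma_1,\dots,\Gamma_r$. Put

$$
\mathcal S_r=\{yv^\top+Z:\ y\in E_r,\ \text{every row of }Z\text{ lies in }V_r\}.
$$

We sample $U$ in stages, so that after round $r$ exactly its restriction to $\mathcal S_r$ has been sampled. Given the past, the remainder is a uniform isometry from $\mathcal S_r^\perp$ to $(U\mathcal S_r)^\perp$.

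In round $r$, the past determines $x_r$ and $K_r$. Choose a unit vector $u\perp U\mathcal S_{r-1}$ with $x_r\in U\mathcal S_{r-1}+\mathbb Ru$. The conditional law of $U^{-1}u$ is uniform on the unit sphere of $\mathcal S_{r-1}^\perp$. We may therefore sample it as the normalised projection of $\Gamma_r$ onto that space.

Now $U^{-1}x_r$ is determined, which fixes the reported losses. It lies in $\mathcal S_{r-1}+\mathbb R\Gamma_r$. Both this subspace and its image under the round map are contained in $\mathcal S_r$. Sampling $U$ on the rest of $\mathcal S_r$ from its conditional law thus fixes the reply and completes the stage.

Treating the output as one more broadcast gives $U^{-1}\hat x=yv^\top+Z$, with $y\in E_R$ and the rows of $Z$ in $V=V_{\bar R+1}$. Let $v'$ be the projection of $v$ onto $V^\perp$. Then

$$
(U^{-1}\hat x-x^*v^\top)\,v'=\|v'\|^2(y-x^*).
$$

Multiplying by $A^{1/2}$ and using $\|Xv'\|\le\|X\|_F\|v'\|$ shows that $\hat x$ has relative error at least $\|v'\|^2\epsilon_0$.

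The subspace $V$ is uniformly random of dimension $d(\bar R+1)$, so $\mathbb E\|v'\|^2=1-d(\bar R+1)/N$. Averaging over $U$ and the server's bits gives $\epsilon\ge\epsilon_0(1-d(\bar R+1)/N)$. Let $N\to\infty$. ∎

For $n\ge1$, let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. Put $d_0=d_n=1$ and $d_k=2$ for $0<k<n$. For $0<a_0<a_1$, define

$$
r_k=\frac{e_{k-1}}{\sqrt{d_{k-1}}}-\frac{e_k}{\sqrt{d_k}},\qquad \Delta=\sum_{k=1}^nr_kr_k^\top,\qquad H_n(a_0,a_1)=a_0I+\frac{a_1-a_0}2\Delta .
$$

The matrix $\Delta$ is the normalised Laplacian of a path, so its spectrum lies in $[0,2]$. Hence $H_n(a_0,a_1)$ is tridiagonal with spectrum in $[a_0,a_1]$.

**Lemma 2:** *Let $H=H_n(a_0,a_1)$ with $Q=a_1/a_0\ge4$, and let $x^*$ be a nonzero multiple of $H^{-1}e_0$. Every $y\in\operatorname{span}\{e_0,\dots,e_{n-1}\}$ satisfies*

$$
\|y-x^*\|_H^2\ge e^{-8n/\sqrt Q}\,\|x^*\|_H^2,\qquad\text{where }\|x\|_H^2=x^\top Hx.
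$$

**Proof:** By scaling, take $x^*=H^{-1}e_0$. Let $\theta=\ln\frac{\sqrt Q+1}{\sqrt Q-1}$, so that $\cosh\theta=\frac{Q+1}{Q-1}$ and $\theta\le4/\sqrt Q$.

The vector $u_k=\sqrt{d_k}\cosh((n-k)\theta)$ satisfies $(\Delta u)_k=(1-\cosh\theta)u_k$ for $k\ge1$. Thus $(Hu)_k=0$ for $k\ge1$, and $x^*$ is a multiple of $u$. It follows that $x_n^*/x_0^*=1/\cosh(n\theta)\ge e^{-n\theta}$.

By the symmetry of the path, $(H^{-1})_{nn}=(H^{-1})_{00}=x_0^*=\|x^*\|_H^2$. Since $y_n=0$, the Cauchy–Schwarz inequality gives $(x_n^*)^2\le x_0^*\|y-x^*\|_H^2$. Dividing by $(x_0^*)^2$ proves the claim. ∎

Next fix an interval $[s_0,s_1]\subseteq[\mu,L/2]$, and put $\tau_K=\chi^{-2}(\chi K)^{-m}$. Call a polynomial $\varphi$ *admissible for $K$* if

$$
|\varphi(s)-(1-s)^K|\le\tau_K\qquad\text{for all }s\in[s_0,s_1].
$$

We give the zero polynomial degree $0$.

**Lemma 3:** *(i) If $K\le\ell/\mu$, there is an admissible polynomial of degree at most $\min\{K,\sqrt{2Ks_1\ell}+\ell\}$. (ii) If $K\ge\ell/s_0$, the zero polynomial is admissible.*

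**Proof:** For real $K\ge1$, let $\lambda(K)=\ln(2/\tau_K)=\ln(2\chi^2)+m\ln(\chi K)$. By (3), $\ell/\mu\le6\chi\ln\chi\le\chi^2$. Therefore

$$
\lambda(K)\le3\ln\chi+3m\ln\chi\le\ell\qquad\text{for }1\le K\le\ell/\mu. \tag{4}
$$

(i) The polynomial $(1-s)^K$ itself has degree $K$. For the other bound, write $s=s_1(1-\cos\vartheta)$. Let $Z$ be a sum of $K$ independent steps, each equal to $+1$ or $-1$ with probability $s_1/2$ apiece, and to $0$ otherwise. Then

$$
(1-s)^K=(1-s_1+s_1\cos\vartheta)^K=\mathbb E\cos(Z\vartheta),
$$

and $\cos(Z\vartheta)$ is a polynomial of degree $|Z|$ in $s$. Since $Z$ has variance $Ks_1$, Bernstein's inequality gives

$$
\Pr\big(|Z|>\sqrt{2Ks_1\ell}+\ell\big)\le2e^{-\ell}.
$$

Discarding this event changes the expectation by at most $2e^{-\ell}$, which is at most $\tau_K$ by (4).

(ii) Since $K\lambda'(K)=m<\lambda(K)$, the ratio $\lambda(K)/K$ is decreasing. By (4), it is at most $s_0$ at $K=\ell/s_0$. For $K\ge\ell/s_0$ and $s\in[s_0,s_1]$, we thus have $(1-s)^K\le e^{-Ks_0}\le e^{-\lambda(K)}\le\tau_K$. ∎

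A server with exact arithmetic could amplify the small errors in Lemma 3. The next lemma removes them, by building two clients whose averaged rounds are exactly low-degree polynomials on the subspace that matters.

**Lemma 4:** *Let $1\in\mathcal K$, $|\mathcal K|=m$, $s_1\ge16s_0$ and $n\ge1$. Choose an admissible polynomial $\varphi_K$ for each $K\in\mathcal K$, with $\varphi_1(s)=1-s$. Define the cost of a schedule from $\mathcal K$ as the sum of $\deg\varphi_{K_r}$ over all rounds from the first one with $K_r=1$ onwards.*

*There is a federation of two equally weighted clients, satisfying Assumptions 1–3, such that:*

*(i) if a schedule from $\mathcal K$ never uses $K=1$, then $E_R=\{0\}$;*

*(ii) if its cost is at most $n$, every point of $E_R$ has relative error at least $\exp\big(-16n\sqrt{s_0/s_1}\big)$;*

*(iii) $F(0)-F^*\ge e^{-\ell}L\max_c\|z_c\|^2>0$.*

**Proof:** Write $[y]$ for the unit mass at $y$. For a signed measure $\pi$, write $|\pi|$ for its variation and $\|\pi\|$ for the total mass of $|\pi|$.

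*Step 1: measures that change one moment.* For $K\in\mathcal K$, let $\xi=2^{-L/(2mK)}$ and define

$$
\sum_{i=0}^mh_iu^i=\prod_{K'\in(\mathcal K\cup\{0\})\setminus\{K\}}\frac{u-\xi^{K'}}{\xi^K-\xi^{K'}},\qquad \pi_K=\sum_{i=0}^mh_i[\xi^i].
$$

The moment of order $K'$ of $\pi_K$ is the value of this polynomial at $u=\xi^{K'}$. Hence

$$
\int y^{K'}\,d\pi_K=\mathbf 1\{K'=K\}\qquad\text{for }K'\in\mathcal K\cup\{0\}. \tag{5}
$$

All atoms lie in $[1-L/2,1]$, because $\xi^m\ge2^{-L/2}\ge1-L/2$. Also $\xi^K\ge1/2$ and $1-\xi\ge L/(4mK)$, so each denominator has absolute value at least $L/(8mK)$. The absolute values of the coefficients of each numerator sum to at most $2$. Thus

$$
\|\pi_K\|\le(16mK/L)^m\le(\chi K)^m. \tag{6}
$$

*Step 2: a probability measure for each eigenvalue.* Let $G=H_n(s_0,s_1)$ have eigenvalues $\sigma_i$ and orthonormal eigenvectors $u_i$. Put $w=\min\{\mu,\delta\}^2$, so that $w/m\ge\chi^{-2}$. Define

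$$
\nu_i=(1-w)[1-\sigma_i]+\sum_{K\in\mathcal K}\left(\frac wm\frac{|\pi_K|}{\|\pi_K\|}+(1-w)\big(\varphi_K(\sigma_i)-(1-\sigma_i)^K\big)\pi_K\right).
$$

By (6), $\tau_K\le w/(m\|\pi_K\|)$, so admissibility makes each summand a non-negative measure. By (5) with $K'=0$, each summand has mass $w/m$. Hence $\nu_i$ is a probability measure on $[1-L/2,1]$. Its variance is at most $w$, since it has mass at least $1-w$ at one point.

Equation (5) also gives

$$
\int y^K\,d\nu_i=(1-w)\varphi_K(\sigma_i)+wc_K\qquad\text{for }K\in\mathcal K, \tag{7}
$$

where $c_K=\frac1m\sum_{K'\in\mathcal K}\|\pi_{K'}\|^{-1}\int y^Kd|\pi_{K'}|$ lies in $[0,1]$ and does not depend on $i$.

*Step 3: the Hessians.* We use the standard dilation of a measure to a multiplication operator. Work in the finite-dimensional space $\bigoplus_iL^2(\nu_i)$. Identify $u_i$ with the constant function $1$ in the $i$th summand, so that $\mathbb R^{n+1}$ is a subspace. Let $\Pi$ be the orthogonal projection onto it, let $\Omega=2\Pi-I$, and let $Y$ be multiplication by $y$. With $\rho=1-\mu$, put

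$$
A_1=I-\rho Y,\qquad A_2=\Omega A_1\Omega .
$$

Both spectra lie in $[\mu,\mu+L/2]\subseteq[\mu,L]$. Averaging an operator with its conjugate by $\Omega$ deletes its off-diagonal blocks with respect to $\Pi$. Hence

$$
\|A_c-A\|=\rho\|(I-\Pi)Y\Pi\|=\rho\max_i\sqrt{\operatorname{Var}\nu_i}\le\sqrt w\le\delta .
$$

For the same reason, $P_K$ leaves $\mathbb R^{n+1}$ invariant. By (7), for $K\in\mathcal K$ it acts there as

$$
P_K=\rho^K\big((1-w)\varphi_K(G)+wc_KI\big). \tag{8}
$$

*Step 4: the minimisers.* Since $\varphi_1$ is exact, $\nu_i\ge(w/m)|\pi_1|/\|\pi_1\|$, so the density $d\pi_1/d\nu_i$ exists. Let $z_1$ have component $-\langle e_0,u_i\rangle\,d\pi_1/d\nu_i$ in the $i$th summand, and let $z_2=\Omega z_1$. Then $t_K=\Pi(I-\rho^KY^K)z_1$, and its component along $u_i$ is

$$
-\langle e_0,u_i\rangle\int(1-\rho^Ky^K)\,d\pi_1 .
$$

By (5), we obtain

$$
t_1=\rho e_0,\qquad t_K=0\quad\text{for }K\in\mathcal K\setminus\{1\}. \tag{9}
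$$

This proves (i).

*Step 5: the error.* By (8), $A=I-P_1$ acts on $\mathbb R^{n+1}$ as $H_n(a_0,a_1)$, where

$$
a_j=\mu+\rho w(1-c_1)+\rho(1-w)s_j,\qquad j=0,1 .
$$

Here $a_0\le3s_0$ and $a_1\ge3s_1/4$, so $a_1/a_0\ge s_1/(4s_0)\ge4$. The minimiser $x^*=\rho A^{-1}e_0$ lies in $\mathbb R^{n+1}$.

By (9), the first round with $K=1$ makes the reachable subspace $\operatorname{span}\{e_0\}$, at cost $1$. Since $G$ is tridiagonal, (8) shows that each later round raises the largest reachable index by at most $\deg\varphi_{K_r}$. A schedule of cost at most $n$ therefore has $E_R\subseteq\operatorname{span}\{e_0,\dots,e_{n-1}\}$. Lemma 2 gives (ii).

Finally, $\|z_c\|^2\le(m/w)\|\pi_1\|^2\le\chi^{2m+2}$, while $F(0)-F^*\ge\rho^2/(2L)\ge L/4$. Since $4\chi^{2m+2}\le\chi^{6m}=e^\ell$, this proves (iii). ∎

### A.2 Proof of Theorem 1

By (1), Algorithm 1 computes $g=-\nabla F(y)$ and $h=Mg$, where

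$$
M=\sum_cp_c\psi(A_c),\qquad \psi(a)=\frac1L+\sum_{j<J}\omega_j(1-a)^{k_j}.
$$

Define $\omega_J=1/(\mu q^J)\le1/L$. For $j<J$ we have $\omega_j>1/L\ge1$, so $\omega_j\le k_j\le2\omega_j$. We claim that

$$
\frac1{8qa}\le\psi(a)\le\frac6{a+\delta}\qquad\text{for }a\in[\mu,L]. \tag{10}
$$

Put $b_j=a\omega_j$. Since $q\ge2$, the intervals $(b_j/2,b_j)$ are disjoint, and

$$
a\psi(a)\le1+\sum_{j<J}b_je^{-b_j}\le1+2\sum_{j<J}\int_{b_j/2}^{b_j}e^{-b}\,db\le3 .
$$

Also $\delta\psi(a)\le1+2\delta\omega_1\le3$, because $q\ge\delta/\mu$. Adding these gives the upper bound in (10).

If $a\ge L/(4q)$, the lower bound follows from $\psi(a)\ge1/L$. Otherwise $b_J<1/(4q)$, while $b_1\ge1/q$. The largest $j\le J$ with $b_j\ge1/(4q)$ then satisfies $j<J$ and $b_j<1/4$. For this $j$ we have $(1-a)^{k_j}\ge1-2b_j\ge1/2$, so $a\psi(a)\ge b_j/2\ge1/(8q)$. This proves (10).

Matrix inversion is operator convex, so $\sum_cp_cA_c^{-1}\succeq A^{-1}$. Assumption 2 gives $A_c+\delta I\succeq A$, so $(A_c+\delta I)^{-1}\preceq A^{-1}$. Applying (10) to each $A_c$ and averaging gives

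$$
\frac1{8q}A^{-1}\preceq M\preceq6A^{-1}.
$$

In the coordinates $M^{-1/2}x$, the objective is therefore $1/(8q)$-strongly convex and $6$-smooth, and Algorithm 1 is Nesterov's constant-momentum method. For a $\mu'$-strongly convex, $L'$-smooth function, $S$ iterations of that method multiply the initial suboptimality by at most $2(1-\sqrt{\mu'/L'})^S$ [18, Section 2.2]. The relative error is thus at most $2e^{-S/\sqrt{48q}}\le\epsilon$.

Since $q^m\ge\kappa$, we have $J\le m$. Line 3 and each sweep use at most $J$ rounds, and at most $1+4\omega_1\le5/(\mu q)$ local steps. This gives the bounds on $R$ and $T$. ∎

### A.3 Proof of Theorem 2

First apply Lemma 4 to the menu $\mathcal K\cup\{1\}$, with $[s_0,s_1]=[\mu,L/2]$, $n=1$ and $\varphi_K(s)=(1-s)^K$. If no schedule of the server used $K=1$, then Lemma 4(i) and Lemma 1 would give $\epsilon\ge1$. So some schedule uses $K=1$, and $1\in\mathcal K$.

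Now take any interval and polynomials allowed by Lemma 4, and let $n\ge1$ be the largest cost of a schedule of the server. Lemmas 1 and 4(ii) give

$$
n\ge\frac1{16}\sqrt{\frac{s_1}{s_0}}\,\ln\frac1\epsilon. \tag{11}
$$

**Part (a).** The numbers $1/K$ for $K\in\mathcal K\setminus\{1\}$ cut $[\mu,L]$ into at most $m$ intervals. One of them, $[b_0,b_1]$, has $b_1/b_0\ge\kappa^{1/m}$. Every $K\in\mathcal K$ satisfies $K\le1/b_1$ or $K\ge1/b_0$.

Take $[s_0,s_1]=[\ell b_0,b_1/2]$, so that $s_1/s_0\ge\kappa^{1/m}/(2\ell)\ge16$. For $K\le1/b_1$, Lemma 3(i) gives an admissible polynomial of degree at most $\sqrt\ell+\ell\le2\ell$. For $K\ge1/b_0=\ell/s_0$, Lemma 3(ii) allows the zero polynomial. We keep $\varphi_1(s)=1-s$.

A schedule with $R$ rounds then has cost at most $2\ell R$. Substituting in (11) and using $32\sqrt2<46$ proves (a).

**Part (b).** We use the splitting of [13]. Let $n$ be the largest number of rounds that the server uses, and give equal weights to the clients

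$$
A_1=\mu I+\Big(\frac\delta2-\mu\Big)\sum_{k\text{ odd}}r_kr_k^\top,\qquad A_2=\mu I+\Big(\frac\delta2-\mu\Big)\sum_{k\text{ even}}r_kr_k^\top,
$$

with $z_1=0$ and $z_2=e_0$. Vectors $r_k$ of equal parity have disjoint supports, and $\|r_k\|^2\le2$. Both spectra therefore lie in $[\mu,\delta]$, and Assumptions 1 and 2 hold.

The mean Hessian is $H_n(\mu,\delta/2)$. Each $A_c$ is block diagonal with blocks of size at most two, so every $P_K$ is tridiagonal. Since $A_2e_0=\mu e_0$, every $t_K$ is a multiple of $e_0$, and $t_1=\mu e_0/2$. Hence $E_R\subseteq\operatorname{span}\{e_0,\dots,e_{n-1}\}$. Lemmas 1 and 2 give $n\ge\frac18\sqrt{\delta/(2\mu)}\ln(1/\epsilon)$, which proves (b).

**Part (c).** Take $[s_0,s_1]=[\mu,L/2]$. The two cases of Lemma 3 cover every $K$, and give degree at most

$$
\min\{K,\sqrt{K\ell}+\ell\}\le2\sqrt{K\ell}.
$$

By the Cauchy–Schwarz inequality, a schedule has cost at most $2\sqrt{\ell RT}$. Substituting in (11) proves (c). ∎

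### A.4 Proof of Theorem 3

As shown in Appendix A.3, $1\in\mathcal K$ and (11) applies. Take $[s_0,s_1]=[\mu,L/2]$ and $\varphi_K(s)=(1-s)^K$. A non-increasing schedule stays at $K=1$ once it gets there, so its cost equals its number of rounds with $K=1$. By (11), some schedule has at least $\frac1{16}\sqrt{\kappa/2}\,\ln(1/\epsilon)$ such rounds, and $16\sqrt2<23$. ∎

### A.5 Proof of Corollary 3.1

(i) The federations used for a menu containing $1$ all satisfy $F(0)-F^*\ge e^{-\ell}L\max_c\|z_c\|^2$. This is Lemma 4(iii), except in Theorem 2(b), where $\max_c\|z_c\|=1$ and $F(0)-F^*\ge\mu^2/(8L)=L/(8\kappa^2)\ge e^{-\ell}L$.

Scale the minimisers so that $\max_c\|z_c\|=B$. On these federations, and on those built from them in Lemma 1, the server has expected relative error at most $e^\ell\epsilon<1$. The proofs of Theorems 2 and 3 apply with this value in place of $\epsilon$.

(ii) Let $\bar R$ be the largest number of rounds that the server uses, and put

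$$
\epsilon_1=\exp\big(-46\,\ell^{3/2}\bar R/\kappa^{1/(2m)}\big).
$$

For each $m$-element subset of $\{1,\dots,K_0\}$, the constructions in Appendix A.3 give a two-client federation with the following property. Every schedule of length at most $\bar R$ from that subset leaves relative error at least $\epsilon_1$ throughout $E_R$. If the subset omits $1$, this holds because $E_R=\{0\}$.

Scale the minimisers of these federations so that their initial errors are equal, and take their direct sum. It has two clients and at most $K_0^m$ summands, and it satisfies Assumptions 1–3. Its reachable subspace projects into the reachable subspace of each summand.

Every schedule of the server is drawn from one of the subsets, so every reachable point has relative error at least $K_0^{-m}\epsilon_1$. Lemma 1 gives $\epsilon\ge K_0^{-m}\epsilon_1$, which is the claim. ∎

### A.6 Proof of Theorem 4

For the upper bound, Theorem 1 with $\eta=1/L$ gives

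$$
W=O\Big(\big(m\alpha\sqrt q+\beta\kappa/\sqrt q\big)\ln(1/\epsilon)\Big)\qquad\text{for every }q\in[q_0,\kappa].
$$

Choose $q$ as the point of $[q_0,\kappa]$ nearest to $\beta\kappa/\alpha$. Then both $\alpha\sqrt q$ and $\beta\kappa/\sqrt q$ are at most $\max\{\alpha\sqrt{q_0},\sqrt{\alpha\beta\kappa},\beta\sqrt\kappa\}$. Hence $W=O(mW_0)$.

For the lower bound, $W\ge\alpha R$, so Theorem 2(a) and (b) give the first part of $W_0$. If $\delta<8\mu$, part (a) is enough, because then $\sqrt{\delta/\mu}\le\kappa^{1/(2m)}$.

Every schedule has $T\ge R$, so $W\ge(\alpha+\beta)R$ and $W\ge\beta T$. Multiplying these gives $W\ge\sqrt{\beta(\alpha+\beta)RT}$, and Theorem 2(c) gives the remaining part of $W_0$. The worst-case runtime is at least each of these bounds, and so at least their average. ∎
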